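\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\whp}{\textbf{whp}}

\begin{document}
\title{The backtrack-free threshold of Model RB/RD is exact for
near-linearly many adaptive local queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Liu and Xu showed that random instances of Model RB/RD stop being
backtrack-free at a density $r_{bf}$. Their result does not exclude
greedy algorithms that choose values with care. We prove that $r_{bf}$
is the exact threshold for a much larger class. An algorithm in this
class knows the constraint hypergraph on $n$ variables, has unlimited
computing power, and adaptively asks yes/no queries, each about the
complete tables of a few constraints. Below $r_{bf}$, it takes
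$O(n\ln n)$ queries on $O(\ln n)$ constraints each to find a solution
with high probability. At every fixed density above $r_{bf}$ there is an
$\epsilon>0$ such that any algorithm making $n^{1+\epsilon}$ queries on
$n^\epsilon$ constraints each violates a constant fraction of the
constraints with high probability. The algorithm need not be stable or
online, and its queries may overlap. We also show that in this statement
$\epsilon$ must tend to $0$ as the density decreases to $r_{bf}$.
\end{abstract}

\section{Introduction}

A greedy algorithm for a constraint satisfaction problem (CSP) assigns
the variables one at a time, keeps the partial assignment consistent,
and never undoes a choice. An instance is \emph{backtrack-free} if, along
some ordering of the variables, this succeeds however the values are
chosen \cite{F1982}. For the random CSPs known as Model RB and Model RD
\cite{XL2000}, Li, Liu and Xu \cite{LLX2008} located the threshold of
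backtrack-freeness at $r_{bf}=r_{cr}/k$, where $k$ is the arity and
$r_{cr}$ is the first-moment threshold of satisfiability. They proposed
to read $r_{bf}$ as a threshold for the power of greedy algorithms.
However, their theorem only says that above $r_{bf}$ every ordering admits
\emph{some} bad choice of values. Practical heuristics look ahead and
reorder the variables to avoid such choices. Here we ask whether they can
move the threshold.

Most lower bounds for classes of algorithms on random instances come from
the overlap gap method of Gamarnik and Sudan \cite{GS2017a}. It was made
sharp for independent sets by Rahman and Vir\'ag \cite{RV2017} and by Wein
\cite{W2022}, and applied to NAE-$k$-SAT in \cite{GS2017b} and to $k$-SAT
by Bresler and Huang \cite{BH2021}. For Model RB, Xu, Zhang, Liu and Gong
\cite{XZLG2015} proved a gap in the distances between solutions at
densities close to $r_{cr}$. These lower bounds need the algorithm to be
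stable under small changes of its input. Stability has been dispensed with
for cliques and independent sets when the algorithm reads single edges:
see Gamarnik, K\i z\i lda\u{g} and Warnke \cite{GKW2025} for online
algorithms with limited look-ahead, and Feige et al.\ \cite{FGNRT2020} and
Roy Choudhury and Rao \cite{RR2026} for adaptive probes. A heuristic that
counts supports for every value fits none of these settings. It inspects
every entry of every table, and one early choice may change all later
ones.

Here we limit only the information that an algorithm retains. A
\emph{query} is an arbitrary Boolean function of the tables of a few
constraints, and queries are chosen adaptively. Below $r_{bf}$, greedy
search finds a solution with $O(n\ln n)$ queries on $O(\ln n)$ constraints
each. For fixed $r>r_{bf}$ and all small $\epsilon>0$, we prove that an
algorithm making $n^{1+\epsilon}$ queries on $n^\epsilon$ constraints each
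violates a constant fraction of the constraints. On almost every
constraint hypergraph, the probability that it does better is at most
$\exp(-n^{1-5\epsilon})$ (Theorem \ref{thm:main}). This holds for all
values of the other parameters of the models. We know of no earlier exact
threshold for this class of algorithms on a random CSP. The bound concerns
queries and does not exclude general polynomial-time algorithms.

Our proof hides the instance inside a random instance with slightly larger
domains, and shows that the near-solutions of the larger instance behave
like a list-recoverable code. List recovery was used for query lower
bounds by Yamakawa and Zhandry \cite{YZ2022}, and for two-party
communication by G\"o\"os, Gur, Jain and Li \cite{GGJL2025}. We borrow
their idea of stopping when most of a solution, but not all of it, has been
exposed. The hiding step resembles the index gadget of lifting theorems
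\cite{RM1999}. There are two new difficulties. Queries overlap, so their
answers do not leave a product distribution. Also, short lists of values
can contain exponentially many near-solutions, so we have to recover
clusters in place of single assignments.

It follows that dynamic ordering and look-ahead of radius
$o(\ln n/\ln\ln n)$, in the sense made precise in Section
\ref{sec:disc}, do not take a greedy algorithm past $r_{bf}$. In the other
direction, for each $\epsilon>0$ there are densities above $r_{bf}$ at which
$n^{1+\epsilon}$ queries suffice to satisfy all but a vanishing fraction of
the constraints (Theorem \ref{thm:upper}).

Section \ref{sec:pre} gives the definitions and two routine lemmas.
Section \ref{sec:main} proves the exact threshold, using facts about
clusters that are established in Section \ref{sec:clusters}. Section
\ref{sec:upper} gives the algorithm that passes the threshold, and Section
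\ref{sec:disc} draws the consequences for greedy and backtracking search.

\section{Preliminaries}\label{sec:pre}

Fix constants $k\ge2$, $\alpha>0$, $r>0$ and $0<p<1$, and put $q=1-p$. An
instance has $n$ variables with domain $[d]=\{1,\dots,d\}$, where
$d=n^\alpha$, and $m=rn\ln n$ constraints. We ignore rounding where it does
not matter. Each constraint independently receives a uniformly random set
of $k$ variables. These sets form the constraint hypergraph $HG$. Each
constraint also independently receives a \emph{table}, which declares each
of the $d^k$ tuples of values compatible or incompatible. In Model RB the
incompatible tuples form a uniformly random set of size $pd^k$. In Model RD
each tuple is incompatible independently with probability $p$. Put
$$
r_{cr}=-\frac{\alpha}{\ln q},\qquad r_{bf}=\frac{r_{cr}}k,\qquad
\rho=\frac r{r_{cr}} .
$$
Then $q^m=d^{-\rho n}$, and $r>r_{bf}$ means $k\rho>1$. The next two
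theorems give the context. Our proofs do not use them.

\begin{thm}[\cite{XL2000}]
If $\alpha>1/k$ and $k\ge1/q$, then the probability that an instance is
satisfiable tends to $1$ for $r<r_{cr}$ and to $0$ for $r>r_{cr}$.
\end{thm}

\begin{thm}[\cite{LLX2008}, Theorem 3.5]
The probability that an instance is backtrack-free tends to $1$ for
$r<r_{bf}$ and to $0$ for $r>r_{bf}$.
\end{thm}

An \emph{$(N,s)$-algorithm} is given $HG$ and random coins. It makes at
most $N$ queries and then outputs an assignment. A query names any set of
at most $s$ constraints and any Boolean function of their tables, and
returns the value of that function. Each query may depend on all earlier
answers, and computation is free. An \emph{$\eta$-solution} is an
assignment that violates at most $\eta m$ constraints.

A \emph{pair} consists of a variable and a value, and a \emph{list} is a set
of pairs. The pairs of an assignment $y$ are $(u,y_u)$, and $y_C$ is its
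tuple on the constraint $C$. We say that $y$ \emph{misses} a list $M$ at
$u$ if $(u,y_u)\notin M$.

We write \whp{} for ``with probability tending to $1$'', and always take
$n$ sufficiently large. Entropy $H$ and mutual information $I$ are in nats.
Total variation distance is $\|\mu-\nu\|$. By Pinsker's inequality, the
relative entropy of $\mu$ to $\nu$ is at least $2\|\mu-\nu\|^2$.

For a set $A$ of variables, write $a=|A|/n$ and let $m(A)$ be the number
of constraints with all their variables in $A$.

\begin{lem}\label{lem:balanced}
There is a sequence $\lambda=\lambda(n)\to0$ such that \whp
\begin{equation}\label{eq:bal}
\left|m(A)/m-a^k\right|\le\lambda a\quad\mbox{for all }A.
\end{equation}
\end{lem}
\begin{proof}
It suffices to prove this for each constant $\lambda\in(0,1)$. The variable
$m(A)$ is binomial with mean $(a^k-O(1/n))m\le a^km$. Sets with
$a>(\lambda/e)^2$ are handled by Hoeffding's inequality and a union bound,
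since $2^ne^{-\Omega(m)}=o(1)$. If $0<a\le(\lambda/e)^2$, then
$a^k\le\lambda a$, so (\ref{eq:bal}) fails only if $m(A)\ge\lambda am$.
This has probability at most
$(ea/\lambda)^{\lambda am}\le a^{\lambda am/2}$. There are at most
$(e/a)^i\le a^{-2i}$ sets of size $i=an$. The total failure probability for
small sets is thus at most $\sum_{i\ge1}e^{-i(\lambda m/(2n)-2)}=o(1)$.
\end{proof}

We call $HG$ \emph{balanced} if it satisfies (\ref{eq:bal}). For numbers
$g_u\in[0,1]$ with average $\bar g$, a balanced hypergraph satisfies
\begin{equation}\label{eq:balg}
\frac1m\sum_C\prod_{u\in C}g_u\le\bar g^{\,k}+o(1).
\end{equation}
To see this, put each $u$ into $A$ independently with probability $g_u$,
and take expectations in (\ref{eq:bal}).

The next lemma lets us work with Model RD only.

\begin{lem}\label{lem:transfer}
Let $0<p'<p<1$. An $(N,s)$-algorithm $\mathcal A$ for either model with
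parameter $p$ yields an $(N,s)$-algorithm $\mathcal A'$ for the other model
with parameter $p'$. Their runs can be coupled so that $\mathcal A'$
violates at most $X$ more constraints than $\mathcal A$, where $X=0$ \whp{}
and $\Pr(X>\eta m)\le e^{-m}$ for every fixed $\eta>0$.
\end{lem}
\begin{proof}
In both models the set of incompatible tuples is uniform given its size.
For each constraint, $\mathcal A'$ draws a size from the model of
$\mathcal A$, and adds or removes uniformly random incompatible tuples to
reach that size. With the coins fixed, each new table is a function of the
corresponding old one, so $\mathcal A'$ can run $\mathcal A$ on the new
tables. Let $X$ count the tables in which a removal was needed. By the
Chernoff bound, $X$ is binomial with $m$ trials and success probability
$e^{-\Omega(d^k)}$.
\end{proof}

\section{The exact threshold for adaptive local queries}\label{sec:main}

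\textbf{Note}: In this section and the next, $HG$ is a fixed balanced
hypergraph, and all estimates are uniform over such hypergraphs. The
lemmas concern Model RD.

We begin with the easy direction, which is the greedy algorithm of
\cite{LLX2008} with its queries counted.

\begin{lem}\label{lem:greedy}
Let $\gamma\in(0,1]$ be a constant with $k\rho\gamma^{k-1}<1$, and let $S$
be a fixed set of at most $\gamma n$ variables. There is an
$(O(n\ln n),O(\ln n))$-algorithm that \whp{} satisfies all constraints
inside $S$.
\end{lem}
\begin{proof}
By (\ref{eq:bal}), every nonempty $A\subseteq S$ has a variable that lies
in at most $\Delta=(\gamma^{k-1}+\lambda)km/n$ constraints inside $A$. So
$S$ can be ordered in such a way that each variable comes last in at most
$\Delta$ constraints inside $S$. Follow this order. At each variable, use
$O(\ln d)$ queries on these constraints to learn the least value that
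satisfies them. Their tables have not been queried before. Hence the
probability of ever finding no value is at most
$n\exp(-dq^\Delta)=n\exp(-d^{1-k\rho\gamma^{k-1}-o(1)})=o(1)$.
\end{proof}

From now until Theorem \ref{thm:main}, let $r>r_{bf}$. Let $Q$ be the power
of two with $\ln n\le Q<2\ln n$. Let $\Phi$ be an instance of Model RD on
$HG$ with the enlarged domain $[d]\times[Q]$, of size $D=dQ$. A
\emph{selector} $\sigma$ consists of a map $\sigma_u:[d]\to[Q]$ for each
variable $u$. It \emph{selects} the values $(v,\sigma_u(v))$, $v\in[d]$, at
$u$. Restricting $\Phi$ to the selected values gives an instance
$\Phi_\sigma$ with domain $[d]$. If $\sigma$ is uniform and independent of
$\Phi$, then $\Phi_\sigma$ is distributed exactly as Model RD.

In Section \ref{sec:clusters} we find positive constants $\beta,\eta,K$ such
that, with probability at least $1-2e^{-n}$, the instance $\Phi$ is
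\emph{good} in the following sense. To each $\eta$-solution $y$ of $\Phi$
one can attach a list $L(y)$ so that:
\begin{itemize}
\item[(G1)] $L(y)$ has at most $K$ pairs at each variable, and $y$ misses
it at no more than $\beta n/8$ variables.
\item[(G2)] Let $1\le\ell\le n^\eta$ be an integer and $M$ a list with
$|M|\le\ell n$. Then the $\eta$-solutions $y$ that miss $M$ at no more than
$\beta n$ variables have at most $\exp(\ell^2\ln^4n)$ distinct lists $L(y)$.
\end{itemize}
It is essential that $L(y)$ does not depend on $M$. Fix a good $\Phi$ with
its lists, and a constant $0<\epsilon\le\epsilon_0=\min(1/20,\eta/7)$. Put
$$
N=2n^{1+\epsilon},\qquad s=kn^\epsilon,\qquad
w=\lceil n^{1-5\epsilon}\rceil,\qquad \ell=\lfloor n^{7\epsilon}\rfloor .
$$
Consider a binary decision tree of depth at most $N$ whose input is a
uniform selector. Each query \emph{involves} at most $s$ variables $u$, and
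depends only on their maps $\sigma_u$. For a node $\pi$, let $\Omega_\pi$ be
the set of selectors that reach it. Two distinct variables are
\emph{linked} at $\pi$ if some query answered on the path to $\pi$ involves
both.

For $\sigma\in\Omega_\pi$, the \emph{fiber} of $u$ is the set of maps
$\sigma_u'$ that can replace $\sigma_u$ without leaving $\Omega_\pi$. It is
determined by $\pi$ and by the maps of the variables linked to $u$. The pair
$(u,(v,i))$ is \emph{marked} if at least a fraction $2/Q$ of the fiber of
$u$ has $\sigma_u'(v)=i$. Informally, the marks record what the answers
reveal about $\sigma_u$ to someone who knows all the other maps.

The degrees in the graph of links sum to at most $Ns^2=O(n^{1+3\epsilon})$.
So all but $o(n)$ variables have at most $n^{4\epsilon}$ links. Among any
$w(n^{4\epsilon}+1)=o(n)$ such variables there are $w$ that are pairwise
unlinked. We can therefore fix, for each $\pi$, disjoint \emph{blocks} of
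$w$ pairwise unlinked variables that cover all but $o(n)$ variables, with
only $o(n)$ variables linked to any one block. No query on the path
involves two variables of a block $W$. This gives the following property.
\begin{itemize}
\item[(P)] Given $\sigma\in\Omega_\pi$ and the maps outside $W$, the fibers
of the variables in $W$ are determined, and the maps $\sigma_u$, $u\in W$,
are independent and uniform on these fibers.
\end{itemize}

We first show that marks are few.

\begin{lem}\label{lem:marks}
Suppose $\Pr(\Omega_\pi)\ge2^{-2N}$. Given $\Omega_\pi$, with probability at
least $1-n2^{-N}$ the variables in blocks carry at most $\ell n$ marked
pairs in total.
\end{lem}
\begin{proof}
Let $f_u$ be the size of the fiber of $u$ divided by $Q^d$, and let
$\sigma_u'$ be uniform on the fiber. By subadditivity of entropy,
$$
\ln(1/f_u)\ge\sum_{v\in[d]}\bigl(\ln Q-H(\sigma'_u(v))\bigr).
$$
By Pinsker's inequality, each $v$ that occurs in a marked pair contributes
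at least $2/Q^2$. Each $v$ occurs in at most $Q/2$ marked pairs at $u$. So
$u$ carries at most $\frac14Q^3\ln(1/f_u)$ marks.

For a block $W$, the product $\prod_{u\in W}f_u$ is the probability of
$\Omega_\pi$ given the maps outside $W$. The selectors in $\Omega_\pi$ for
which it is below $2^{-3N}$ thus have total probability at most $2^{-3N}$,
and conditional probability at most $2^{-N}$. If this happens for no block,
then each block carries at most $Q^3N$ marks. The total is then at most
$Q^3Nn/w\le2Q^3n^{1+6\epsilon}\le\ell n$.
\end{proof}

Our key observation is that a selected near-solution is very unlikely to be
mostly marked while a constant fraction of it is still unmarked. Let
$B_\pi$ be the set of $\sigma\in\Omega_\pi$ for which some $\eta$-solution
of $\Phi$ uses only selected values, and has between $\beta n/4$ and
$\beta n/2$ unmarked pairs.

\begin{lem}\label{lem:bottleneck}
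If $\Pr(\Omega_\pi)\ge2^{-2N}$, then $\Pr(B_\pi\mid\Omega_\pi)\le e^{-3w}$.
\end{lem}
\begin{proof}
Take a block $W$, and condition on $\Omega_\pi$ and on the maps outside
$W$. Let $M_W$ be the list of marked pairs at those variables that lie in
blocks and are linked to no variable of $W$. The conditioning determines
$M_W$. If $|M_W|\le\ell n$, let $\mathcal L_W$ be the family of lists
$L(y)$, where $y$ runs over all $\eta$-solutions of $\Phi$ that miss $M_W$
at no more than $\beta n$ variables. Otherwise let $\mathcal L_W$ be empty.
By (G2) and $19\epsilon<1$,
$$
|\mathcal L_W|\le\exp(n^{14\epsilon}\ln^4n)=e^{o(w)} .
$$
For $L\in\mathcal L_W$, call $u\in W$ a \emph{hit} if $\sigma_u$ selects the
value of an unmarked pair of $L$ at $u$. By (P) and (G1), hits are
independent, and each has probability at most $2K/Q$. Since $Q\to\infty$,
the probability of at least $\beta w/10$ hits is at most
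$2^w(2K/Q)^{\beta w/10}\le e^{-4w}$.

So, outside an event of conditional probability at most
$n2^{-N}+ne^{o(w)}e^{-4w}\le e^{-3w}$, the conclusion of Lemma
\ref{lem:marks} holds, and every block $W$ has fewer than $\beta w/10$ hits
for every $L\in\mathcal L_W$. Suppose that in this case some $y$ witnesses
$B_\pi$. For every block $W$, it misses $M_W$ at no more than
$\beta n/2+o(n)$ variables, so $L(y)\in\mathcal L_W$. By (G1), at least
$\beta n/8$ pairs of $y$ are unmarked and belong to $L(y)$. All but $o(n)$ of
them lie in blocks, so some block contains at least $\beta w/10$ of them.
Each of these is a hit, a contradiction.
\end{proof}

We are now ready to prove the main result.

\begin{thm}\label{thm:main}
Let $k\ge2$, $\alpha>0$, $0<p<1$ and $r>0$ be constants. Consider Model RB
or Model RD, conditioned on any balanced constraint hypergraph. (The
hypergraph is balanced \whp.)
\begin{itemize}
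\item[(a)] If $r<r_{bf}$, some $(O(n\ln n),O(\ln n))$-algorithm outputs a
solution \whp.
\item[(b)] If $r>r_{bf}$, there are constants $\eta,\epsilon_0>0$ with the
following property. For every fixed $\epsilon\in(0,\epsilon_0]$ and all
large $n$, every $(n^{1+\epsilon},n^\epsilon)$-algorithm outputs an
$\eta$-solution with probability at most $\exp(-n^{1-5\epsilon})$.
\end{itemize}
\end{thm}
\begin{proof}
We first treat Model RD. Part (a) is Lemma \ref{lem:greedy} with
$\gamma=1$.

For (b), run the algorithm on $\Phi_\sigma$, and fix its coins and a good
$\Phi$. Each query now depends on at most $s$ of the maps $\sigma_u$. After
the algorithm outputs $x\in[d]^n$, append $n\log_2Q$ queries that reveal the
numbers $\sigma_u(x_u)$. The result is a decision tree of the kind
considered above.

Suppose that $x$ is an $\eta$-solution of $\Phi_\sigma$. Then
$y_u=(x_u,\sigma_u(x_u))$ defines an $\eta$-solution of $\Phi$ with
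selected values. Follow the path of $\sigma$ through the tree. At the root
no pair of $y$ is marked, and at the leaf all are. Each step changes the
fibers of at most $s=o(n)$ variables. So $\sigma\in B_\pi$ for the first
node $\pi$ at which $y$ has at most $\beta n/2$ unmarked pairs.

The tree has at most $2^{N+1}$ nodes, and
$\sum_\pi\Pr(\Omega_\pi)\le N+1$. We bound $\Pr(B_\pi)$ by $2^{-2N}$ when
$\Pr(\Omega_\pi)<2^{-2N}$, and by Lemma \ref{lem:bottleneck} otherwise.
Adding the probability that $\Phi$ is not good, the success probability is
at most
$$
2^{N+1}2^{-2N}+(N+1)e^{-3w}+2e^{-n}\le e^{-2w}.
$$

For Model RB, note that $r_{bf}$ is continuous in $p$, and apply Lemma
\ref{lem:transfer}. Part (a) follows from Model RD with a slightly larger
$p$. Part (b) follows from Model RD with a slightly smaller $p$, after
halving $\eta$, because $e^{-2w}+e^{-m}\le e^{-w}$.
\end{proof}

\section{Clusters of near-solutions}\label{sec:clusters}

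In this section $r>r_{bf}$, and we prove that the enlarged instance $\Phi$
is good with probability at least $1-2e^{-n}$. Since $k\rho>1$, we can fix
$\kappa\in(0,1)$ and $\beta\in(0,1/3)$ such that
\begin{equation}\label{eq:beta}
b\le(1-\kappa)\rho\bigl(1-(1-b)^k\bigr)\quad\mbox{for }0\le b\le3\beta .
\end{equation}
This is the only place where the lower bound uses the value of $r_{bf}$.

Let $M$ be a list and $y^1,y^2,\dots$ a sequence of assignments. Let $b_jn$
be the number of pairs of $y^j$ that occur neither in $M$ nor in an earlier
$y^i$. Let $c_jm$ be the number of constraints $C$ for which $y^j_C$ differs
from all earlier $y^i_C$. We call these pairs and tuples \emph{new}. A tuple
that contains a new pair is new, so (\ref{eq:bal}) gives
\begin{equation}\label{eq:new}
c_j\ge1-(1-b_j)^k-\lambda\ge b_j-\lambda .
\end{equation}
The sequence is a \emph{$\xi$-chain over $M$} if $b_j\le3\beta$ and
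$c_j\ge\xi$ for all $j$. We exclude long chains by a first moment argument
in the style of \cite{W2022,BH2021}.

\begin{lem}\label{lem:chain}
For every $\xi>0$ there are $\eta_\xi>0$ and an integer $K_\xi\ge1$ such
that the following holds with probability at least $1-e^{-n}$. For every
integer $1\le\ell\le n^{\eta_\xi}$ and every list $M$ with $|M|\le\ell n$,
each $\xi$-chain of $\eta_\xi$-solutions over $M$ has length less than
$K_\xi\ell$.
\end{lem}
\begin{proof}
Put $\zeta=\alpha\kappa\rho\xi$, and let $h$ be the binary entropy function.
Choose $\eta=\eta_\xi\in(0,1/2)$ with
$\eta+rh(\eta)+r\eta\ln(1/q)\le\zeta/3$, and
$K=K_\xi\ge2(3+\alpha)/\zeta$.

Fix $\ell$, $M$ and a $\xi$-chain of $K\ell$ assignments over $M$. If $y^j$
is an $\eta$-solution, then at most $\eta m$ of its new tuples are
incompatible. These events concern disjoint sets of table entries, so they
are independent. The $j$th has probability at most
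$e^{h(\eta)m}q^{(c_j-\eta)m}$. By (\ref{eq:beta}) and (\ref{eq:new}),
$\rho c_j\ge b_j-\rho\lambda+\kappa\rho\xi$. The probability is therefore at
most
$$
P_j=e^{h(\eta)m}q^{-\eta m}\,d^{-b_jn}\,n^{-(\zeta-o(1))n}.
$$

Now sum over $y^j$, with the earlier assignments fixed. There are at most
$2^n$ choices for the set of variables that carry new pairs. Let $M_u$ be
the part of $M$ at $u$. Given that set, the number of choices for $y^j$ is
at most
$$
D^{b_jn}\prod_u(|M_u|+K\ell)\le d^{b_jn}\bigl(Q(K+1)\ell\bigr)^n,
$$
by the inequality of arithmetic and geometric means. Hence
$$
\sum_{y^j}P_j\le\bigl(2Q(K+1)\ell\bigr)^ne^{h(\eta)m}q^{-\eta m}
n^{-(\zeta-o(1))n}\le n^{-\zeta n/2}.
$$
There are at most $(nD+1)^{\ell n}\le n^{(2+\alpha)\ell n}$ lists $M$. The
expected number of forbidden chains is thus at most
$\sum_{\ell\ge1}n^{(2+\alpha-K\zeta/2)\ell n}\le\sum_{\ell\ge1}n^{-\ell n}
\le e^{-n}$.
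\end{proof}

We apply the lemma twice, and write $\eta_i,K_i$ for its constants at
$\xi_i$. Define, in this order,
$$
\xi_1=\frac\beta{10},\qquad
\xi_2=\min\Bigl(\beta^k,\Bigl(\frac{\eta_1}{72(k+1)}\Bigr)^2\Bigr),\qquad
\eta=\min\Bigl(\frac{\eta_2}2,\frac{\eta_1}{4(k+1)}\Bigr).
$$
Assume that $\Phi$ satisfies the conclusion of Lemma \ref{lem:chain} for
$\xi_1$ and $\xi_2$. This has probability at least $1-2e^{-n}$, and $\Phi$
is fixed from here on. Join two $\eta_1$-solutions if they differ at one
variable, and call the connected components \emph{clusters}.

\begin{lem}\label{lem:small}
Every cluster $\Gamma$ has a list $L(\Gamma)$, with at most $K_1$ pairs at
each variable, that each member of $\Gamma$ misses at no more than
$\beta n/8$ variables.
\end{lem}
\begin{proof}
Start with the list $M$ of pairs of some $y^0\in\Gamma$. Suppose that a
member of $\Gamma$ misses the current list at more than $\beta n/8$
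variables. A path to it from $y^0$ contains a member that misses the list at
exactly $\lfloor\beta n/8\rfloor$ variables. Add the pairs of that member to
the list, and repeat. By (\ref{eq:new}), the members added form a
$\xi_1$-chain over $M$. Since $|M|=n$, there are at most $K_1-1$ of them.
\end{proof}

The next lemma counts the clusters near a given list. Its first step is the
pinning argument of Montanari \cite{M2008} and of Raghavendra and Tan
\cite{RT2012}. The passage from random pairs of variables to constraints is
in the spirit of \cite{BRS2011}. In our setting the list is too long for a
direct passage, and we first use Lemma \ref{lem:chain} to shorten it.

\begin{lem}\label{lem:few}
Let $1\le\ell\le n^\eta$ be an integer and $M$ a list with $|M|\le\ell n$.
At most $\exp(\ell^2\ln^4n)$ clusters contain an $\eta$-solution that misses
$M$ at no more than $\beta n$ variables.
\end{lem}
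\begin{proof}
Suppose not, and choose one such $\eta$-solution from each of these
clusters. Put $J=\lceil\ell^2\ln^2n\rceil$. There are more than $8D^J$
representatives. We will connect two of them by a path of
$\eta_1$-solutions, which is a contradiction.

\textbf{Step 1: pinning.} Let $Z$ be a uniform representative, and let
$u_1,u_2,\dots$ be independent uniform variables. Let $h_j$ be the average
of $H(Z_{u_{j+1}}\mid Z_{u_1},\dots,Z_{u_j})$ over these variables. Then
$0\le h_j\le\ln D$, and $h_j-h_{j+1}$ is the average of
$I(Z_{u_{j+1}};Z_{u_{j+2}}\mid Z_{u_1},\dots,Z_{u_j})$. So some set $R$ of at
most $J$ variables satisfies
$$
\frac1{n^2}\sum_{u,u'}I(Z_u;Z_{u'}\mid Z_R)\le\frac{\ln D}J .
$$
Split the representatives into classes according to their values on $R$. By
Markov's inequality, classes of total mass at least $1/2$ have average
mutual information at most $2\ln D/J$. Classes with at most three members
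have total mass at most $3/8$. So some class has at least four members and
satisfies this bound. Let $\mu$ be the uniform distribution on it, with
marginals $\mu_u$, $\mu_{uu'}$ and $\mu_C$. By Pinsker's inequality,
$$
\frac1{n^2}\sum_{u,u'}\|\mu_{uu'}-\mu_u\otimes\mu_{u'}\|\le
\omega:=\sqrt{\ln D/J}=o(1/\ell).
$$
Let $Y,Y'$ be independent samples from $\mu$. If each $g_u\in[0,1]$ is a
function of $(Y_u,Y'_u)$, then the covariance of $g_u$ and $g_{u'}$ is at
most $2\|\mu_{uu'}-\mu_u\otimes\mu_{u'}\|$. Hence
\begin{equation}\label{eq:var}
\Var(\bar g)\le2\omega .
\end{equation}

\textbf{Step 2: few tuples are used.} Let $F(t)$ be the expected fraction of
variables $u$ with $\mu_u(Y_u)<1/t$. Considering pairs outside and inside
$M$ separately gives $F(t)\le\beta+\ell/t$. Let $t$ be the least of
$1,2,4,\dots$ with $F(t)\le2\beta$. Then $t\le2\ell/\beta\le n^{\eta_2}$,
and $\omega=o(1/t)$.

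The list $M'=\{(u,v):\mu_u(v)\ge1/t\}$ has at most $tn$ pairs. By
(\ref{eq:var}) and Chebyshev's inequality, $Y$ misses $M'$ at no more than
$3\beta n$ variables with probability $1-o(1)$. Take a longest $\xi_2$-chain
of $\eta_2$-solutions over $M'$, and let $T_C$ be the set of tuples that it
uses on $C$. By Lemma \ref{lem:chain}, $|T_C|\le K_2t$. Since $Y$ cannot
extend the chain,
\begin{equation}\label{eq:cover}
\frac1m\sum_C\Pr(Y_C\notin T_C)\le\xi_2+o(1).
\end{equation}

\textbf{Step 3: $t$ is bounded.} Suppose $t\ge2$. Call a pair $(u,v)$
\emph{light} if $\mu_u(v)<2/t$, and a tuple light if all its pairs are.
Since $F(t/2)>2\beta$, (\ref{eq:bal}) and Jensen's inequality show that the
expected fraction of constraints $C$ with $Y_C$ light is at least
$(2\beta)^k-\lambda$. By (\ref{eq:cover}) and $\xi_2\le\beta^k$,
$$
\frac1m\sum_C\ \sum_{z\in T_C\ \mathrm{light}}\mu_C(z)\ge\beta^k .
$$
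The double sum has at most $K_2tm$ terms. Let $A$ be the set of variables at
which $Y$ and $Y'$ share a light pair. Then $\E a\le2/t$. By the
Cauchy--Schwarz inequality, (\ref{eq:bal}) and (\ref{eq:var}),
$$
\frac{\beta^{2k}}{K_2t}\le\frac1m\sum_C\sum_{z\ \mathrm{light}}\mu_C(z)^2
=\frac{\E\,m(A)}m\le\E a^2+\lambda\E a
\le\frac4{t^2}+2\omega+\frac{2\lambda}t .
$$
Thus $\beta^{2k}/K_2\le4/t+o(1)$, and in all cases $t\le5K_2/\beta^{2k}$.

\textbf{Step 4: $\mu$ is nearly a product on most constraints.} Put
$\tau=\xi_2/(K_2t)$. By Step 3, $\tau$ is bounded below by a positive
constant. Call a pair $(u,v)$ \emph{heavy} if $\mu_u(v)\ge\tau$, and a tuple
heavy if all its pairs are. A tuple that is not heavy has probability less
than $\tau$, so such tuples in $T_C$ have total probability at most $\xi_2$.
By (\ref{eq:cover}), the average over $C$ of the probability that $Y_C$ is
not heavy is at most $3\xi_2$.

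Let $\nu_C=\bigotimes_{u\in C}\mu_u$. Put $g_u=1/\mu_u(Y_u)$ if $Y$ and $Y'$
share a heavy pair at $u$, and $g_u=0$ otherwise. Then $\E\bar g\le1$ and
$0\le g_u\le1/\tau$. Applying (\ref{eq:balg}) and (\ref{eq:var}) to the
numbers $\tau g_u$ gives
$$
\frac1m\sum_C\sum_{z\ \mathrm{heavy}}\frac{\mu_C(z)^2}{\nu_C(z)}
=\E\,\frac1m\sum_C\prod_{u\in C}g_u\le\E\bar g^{\,k}+o(1)\le1+o(1).
$$
Expanding the square, we get
$$
\frac1m\sum_C\sum_{z\ \mathrm{heavy}}
\frac{(\mu_C(z)-\nu_C(z))^2}{\nu_C(z)}\le1+o(1)-2(1-3\xi_2)+1\le7\xi_2 .
$$
Now $\|\mu_C-\nu_C\|=\sum_z\max(\mu_C(z)-\nu_C(z),0)$. Using the
Cauchy--Schwarz inequality on the heavy tuples,
\begin{equation}\label{eq:tv}
\frac1m\sum_C\|\mu_C-\nu_C\|\le\sqrt{7\xi_2}+3\xi_2\le6\sqrt{\xi_2}.
\end{equation}

\textbf{Step 5: a path.} Change $Y$ into $Y'$ one variable at a time, in a
fixed order. A constraint $C$ sees $k+1$ hybrids of $Y_C$ and $Y'_C$ along
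the way. Each hybrid would have law $\nu_C$ if $Y_C$ and $Y_C'$ had that
law. So its true law is within $2\|\mu_C-\nu_C\|$ of $\nu_C$, and within
$3\|\mu_C-\nu_C\|$ of $\mu_C$. Since $Y$ is an $\eta$-solution,
(\ref{eq:tv}) shows that the expected fraction of constraints violated
anywhere along the path is at most
$$
(k+1)\bigl(\eta+18\sqrt{\xi_2}\bigr)\le\eta_1/2 .
$$
With probability at least $1/2$, the whole path therefore consists of
$\eta_1$-solutions. But $\Pr(Y=Y')\le1/4$, so two distinct representatives
lie in one cluster.
\end{proof}

For an $\eta$-solution $y$ in the cluster $\Gamma$, put $L(y)=L(\Gamma)$.
Lemma \ref{lem:small} gives (G1) with $K=K_1$, and Lemma \ref{lem:few} gives
(G2). So $\Phi$ is good.

\section{Passing the threshold with more queries}\label{sec:upper}

In this section we show that $\epsilon_0$ in Theorem \ref{thm:main}(b)
cannot be chosen independently of $r$. The algorithm runs greedily and then
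searches exhaustively, like the clique algorithms in
\cite{FGNRT2020,GKW2025}. It takes exponential time. The analysis combines
the second moment with concentration, following Frieze \cite{F1990}.

\begin{thm}\label{thm:upper}
Let $r_{bf}<r<r_{cr}$. Let $\gamma\in(0,1)$ solve
$\rho(1-\gamma^k)=1-\gamma$, and put $\theta=1-k\rho\gamma^{k-1}$. For every
$\epsilon>k\alpha\theta$, some $(n^{1+\epsilon},O(\ln n))$-algorithm for
Model RB/RD violates only $o(m)$ constraints \whp. Moreover, $\theta\to0$ as
$r$ decreases to $r_{bf}$.
\end{thm}
\begin{proof}
The quotient $(1-\gamma^k)/(1-\gamma)$ increases from $1$ to $k$ on $(0,1)$
and exceeds $k\gamma^{k-1}$. So $\gamma$ is unique and $0<\theta<1$. Also
$\theta$ is continuous in $\rho$, and tends to $0$ as $\rho\to1/k$. By Lemma
\ref{lem:transfer}, it suffices to treat Model RD.

Let $S$ be the first $\gamma n$ variables and $U$ the rest. Assign $S$ by
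Lemma \ref{lem:greedy}. For $u\in U$, consider the constraints whose only
variable in $U$ is $u$. Their number is binomial with mean
$(k\gamma^{k-1}+o(1))m/n$. By Chebyshev's and Markov's inequalities, \whp{}
it is at most $(k\gamma^{k-1}+o(1))m/n$ for all but $o(n)$ exceptional
variables. By the Chernoff bound, \whp{} each of the other variables has at
least $d'=d^{\theta-o(1)}$ values that satisfy these constraints. Learn $d'$
such values for each of them, and keep $d'$ arbitrary values for each
exceptional variable. By (\ref{eq:bal}), the exceptional variables lie in
$o(m)$ constraints.

Call a constraint \emph{residual} if it has at least two variables in $U$.
Read the residual tables on the assigned and kept values, and output the
assignment of kept values that violates the fewest residual constraints.
The total number of queries is $O(nd'\ln n+m(d')^k)\le n^{1+\epsilon}$.

For $A\subseteq U$, let $m'(A)$ count the residual constraints inside
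$S\cup A$. By Hoeffding's inequality and a union bound, \whp{} all $A$
satisfy
$$
\rho\,m'(A)/m\le\rho\bigl((\gamma+a)^k-\gamma^k-k\gamma^{k-1}a\bigr)+o(1)
\le\theta a+o(1).
$$
The second inequality holds because $\rho((\gamma+a)^k-\gamma^k)-a$ is
convex in $a$ and vanishes at $a=0$ and $a=1-\gamma$.

Condition on such a hypergraph and on all tables that are not residual. Let
$Z$ count the assignments of kept values that satisfy all residual
constraints. Summing over the set $A$ on which two assignments agree,
$$
\frac{\E Z^2}{(\E Z)^2}\le\sum_{A\subseteq U}(d')^{-|A|}q^{-m'(A)}
\le2^nd^{o(n)}=e^{o(m)}.
$$
So $\Pr(Z>0)\ge e^{-o(m)}$. Let $X$ be the least number of violated residual
constraints. Changing one table changes $X$ by at most $1$, so McDiarmid's
inequality gives $\Pr(X=0)\le\exp(-2(\E X)^2/m)$. Hence $\E X=o(m)$, and
Markov's inequality finishes the proof.
\end{proof}

\section{Discussions}\label{sec:disc}

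We have shown that $r_{bf}$ is the exact threshold of Model RB/RD for
$(n^{1+o(1)},n^{o(1)})$-algorithms. Below we fix $r>r_{bf}$ and an
$\epsilon$ as in Theorem \ref{thm:main}(b).

The first implication concerns greedy algorithms. All degrees in $HG$ are
$O(\ln n)$ \whp{} (\cite{LLX2008}, Lemma 3.2), so a ball of radius
$R=o(\ln n/\ln\ln n)$ contains $n^{o(1)}$ constraints. Suppose that each
variable has a score of $n^{o(1)}$ bits and a preferred value. Both may be
computed by arbitrary rules from the tables and the assigned values within
distance $R$. At each step the algorithm compares the scores of all
variables, picks one, and gives it its preferred value. A step changes only
$n^{o(1)}$ scores, so this is an $(n^{1+o(1)},n^{o(1)})$-algorithm, and it
fails \whp. Examples are smallest-domain-first ordering with the least
constraining value, and decimation that at each step runs $R$ fresh rounds
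of belief propagation and rounds the resulting biases to $n^{o(1)}$ bits.
Since our algorithms may revise their choices, the theorem also covers
$n^{1+o(1)}$ moves of min-conflicts search or simulated annealing. For all
of these algorithms, it confirms the reading of $r_{bf}$ proposed in
\cite{LLX2008}.

The second implication comes from the small failure probability in the
theorem. Allow an $(n^{1+\epsilon},n^\epsilon)$-algorithm another
$n^{1-6\epsilon}$ yes/no queries about the whole instance. For example, it
may ask whether its partial assignment extends to a solution. Guessing these
answers at random loses a factor of at most $2^{n^{1-6\epsilon}}$ in the
success probability, so the algorithm still fails \whp. By contrast,
$O(n\ln n)$ such queries can spell out a solution whenever one exists.

The same argument applies to backtracking. Suppose that the next variable
and its preferred value are determined by the current search path and the
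queries made along it, with at most $n^{1+\epsilon}$ queries on $n^\epsilon$
constraints each per path. There are at most $(nd+1)^B$ paths that depart
from the preferred value at no more than $B$ variables, and each pattern of
departures defines an $(n^{1+\epsilon},n^\epsilon)$-algorithm. By a union
bound, \whp{} every path to a solution has more than $n^{1-6\epsilon}$
departures. A search that tries the preferred value first must then
backtrack at that many different levels before it finds a solution. Limited
discrepancy search \cite{HG1995} needs at least that many discrepancies.

Our lower bound is smaller than the size $md^k$ of the input. It says
nothing about algorithms that retain whole tables, such as belief
propagation run to convergence with full messages. It also leaves two
questions for $r_{bf}<r<r_{cr}$:
\begin{itemize}
\item What is the least exponent $\epsilon$ for which
$n^{1+\epsilon+o(1)}$ queries on $n^{o(1)}$ constraints each can find an
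assignment that violates $o(m)$ constraints? We have shown that it is
positive and at most $k\alpha\theta$.
\item Does the threshold stay at $r_{bf}$ when each of $n^{1+o(1)}$ queries
may involve $n^{0.99}$ constraints?
\end{itemize}

\end{document}
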